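# Sharp estimates of cycle slipping in circuits with periodic nonlinearities and time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-locked loop with delays is modelled by a Volterra equation with a smooth periodic nonlinearity and a kernel of size $O(e^{-rt})$. The initial state of the filter enters through a forcing term bounded by $Me^{-rt}$. For nonlinearities with two simple zeros per period, Smirnova, Proskurnikov and Utina bounded the number of slipped cycles under a frequency-domain inequality and an algebraic inequality. For fixed parameters of their criterion, the bound is of order $M^2$, and it tends to infinity as the algebraic inequality approaches equality.

Under the same assumptions, with equality allowed, we prove that the largest possible phase deviation equals $M/r+(|\Omega|/r)\ln M+O(1)$ as $M\to\infty$, where $\Omega$ is the detuning. If the variation of the kernel on $[t,\infty)$ is also $O(e^{-rt})$, the remainder is a constant plus $O(M^{-1/2})$. We also give an explicit criterion that contains the earlier one and remains effective beyond its boundary. The two-term law persists under small singular perturbations with bounded initial frequency.

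## I. Introduction

A phase-locked loop (PLL) adjusts an oscillator to the phase of an incoming signal. Its standard model is a linear filter in feedback with a $\Delta$-periodic detector characteristic. Even a loop that always locks may first pass through many periods of this characteristic, which corrupts the demodulated data. Following Stoker [12], the *number of slipped cycles* of a phase error $\sigma(t)$ is $\sup_{t\ge0}\lfloor|\sigma(t)-\sigma(0)|/\Delta\rfloor$.

Slips caused by noise are treated in [1], [13]. For the deterministic problem, Ershova and Leonov [3] obtained frequency-domain estimates. These were recast as matrix inequalities in [14] and carried over to Volterra equations in [4], [5].

Our starting point is the criterion of Smirnova, Proskurnikov and Utina [9], [10], which builds on [5]. It guarantees fewer than $k$ slips when $k>Q/\eta$. Here $Q$ bounds a Popov functional and $\eta>0$ is the margin in an algebraic inequality. The approach was developed further in [6], [11], and the most recent tightening known to us is due to Elsakov, Proskurnikov and Smirnova [2]. These works concern upper estimates. We know of no earlier determination of the actual worst case for this class of equations.

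This paper determines the worst case for large initial data. Theorem 1 is an explicit estimate that contains the criterion of [9]. Theorem 2 shows that, under the remaining assumptions of [9], it applies when $\eta\ge0$ and also slightly beyond $\eta=0$, with a bound linear in $M$. Theorem 3 gives upper and lower bounds that differ by a constant independent of $M$. It needs only a finite bound at one explicit amplitude, so it sharpens any criterion that supplies one. No estimate valid for all forcing terms of amplitude $M$ can improve on it by more than a constant. Under a bounded variation assumption on the kernel, Theorem 4 shows that the remainder converges.

Several tools are borrowed. The quadratic functional and the truncation argument come from Popov's method as used in [4], [5], [10]. The periodic correction of the potential is the Bakaev–Guzh procedure, see [4]. Shifting the frequency inequality into the left half-plane and comparing with a scalar equation is the idea of Leonov's nonlocal reduction, see [4] and its developments for stability problems in [7], [8]. Averaging over a fast phase by integration by parts is classical. The new steps are the logarithmic gain in Theorem 2, the extremal identity in Lemma 2 and the gluing argument in Theorem 4.

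## II. Problem setup

We study the equation
$$
\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-s)\varphi(\sigma(s))\,ds,\qquad t\ge0, \tag{1}
$$
with an arbitrary continuous initial function on $[-h,0]$. Here $h\ge0$, $\rho\in\mathbb R$, and $\varphi$ is a nonconstant $\Delta$-periodic $C^1$ function. The functions $\gamma,\alpha$ are measurable, and for some $r>0$
$$
|\gamma(t)|\le Ge^{-rt},\qquad |\alpha(t)|\le Me^{-rt}. \tag{2}
$$
Solutions are continuous, locally Lipschitz for $t\ge0$, and satisfy (1) almost everywhere. The constant $G$ belongs to the circuit, whereas $M$ measures its initial state.

Let $\kappa$ be the measure $\gamma(s)\,ds$ on $[0,\infty)$ plus an atom of mass $-\rho$ at $h$. The transfer function is $K(p)=\int e^{-ps}\kappa(ds)$. Put
$$
\kappa_0=\int|\kappa|(ds),\qquad \kappa_1=\int s\,|\kappa|(ds),\qquad m=\max|\varphi|,
$$
$$
\alpha_1=\min\varphi'<0<\alpha_2=\max\varphi',\qquad
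\bar\varphi=\frac1\Delta\int_0^\Delta\varphi,\qquad \Omega=-K(0)\bar\varphi .
$$
We call $\Omega$ the detuning. Write $u(t)=\varphi(\sigma(t))$ for $t\ge0$ and $u(t)=0$ for $t<0$. Then
$$
\dot\sigma=f-\kappa*u,\qquad f(t)=\alpha(t)+\rho\varphi(\sigma(t-h))\mathbf 1_{\{t<h\}},\qquad |\dot\sigma-\alpha|\le m\kappa_0. \tag{3}
$$

The quantities of interest are the worst-case deviations
$$
D_\pm(M)=\sup\,\sup_{t\ge0}\ \pm(\sigma(t)-\sigma(0)),\qquad D(M)=\max\{D_+(M),D_-(M)\}.
$$
The outer supremum is over all initial functions and all $\alpha$ allowed by (2). Restricting it to continuous $\alpha$ changes nothing, because solutions on finite intervals depend continuously on $\alpha\in L^1$. The largest number $N(M)$ of slipped cycles satisfies $D(M)/\Delta-1\le N(M)\le D(M)/\Delta$.

We shall use the *reflection* $\sigma\mapsto-\sigma$, $\alpha\mapsto-\alpha$, $\varphi(x)\mapsto-\varphi(-x)$. It preserves $K,\alpha_1,\alpha_2$, changes the sign of $\Omega$, and exchanges $D_+$ and $D_-$.

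## III. Phase error estimates

Fix $\vartheta,\varepsilon>0$, $\delta,\tau\ge0$ and $0\le\lambda<r/2$. Define
$$
\Pi(p)=\operatorname{Re}\{\vartheta K(p)-\tau(K(p)+\alpha_1^{-1}p)^*(K(p)+\alpha_2^{-1}p)\}-\varepsilon|K(p)|^2-\delta,
$$
$$
P(x)=\sqrt{\varepsilon+\tau(1-\alpha_1^{-1}\varphi'(x))(1-\alpha_2^{-1}\varphi'(x))}\ \ge\sqrt\varepsilon,
$$
$$
I(t)=\int_0^te^{2\lambda s}\{\vartheta\varphi(\sigma)\dot\sigma+P^2(\sigma)\dot\sigma^2+\delta\varphi^2(\sigma)\}\,ds .
$$
The frequency-domain inequality is
$$
\Pi(i\omega-\lambda)\ge0\qquad\text{for all }\omega\in\mathbb R. \tag{4}
$$

In this notation, Theorem 1 of [9] reads as follows. Let $\varphi$ have exactly two zeros per period, both simple. Let (4) hold with $\lambda=0$ and positive $\vartheta,\varepsilon,\delta,\tau$, and let $Q\ge\sup_t I(t)$. Then fewer than $k$ cycles are slipped if
$$
k\eta>Q,\qquad \eta:=2\sqrt\delta\int_0^\Delta P|\varphi|-\vartheta\Big|\int_0^\Delta\varphi\Big|. \tag{5}
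$$
For $\alpha=Me^{-rt}$ and large $M$, (3) gives $I(1)\ge\mathrm{const}\cdot M^2$. Thus, for fixed parameters, no choice of $Q$ in (5) gives a bound of order less than $M^2$.

### A. An explicit criterion

**Lemma 1.** *Assume (4). Then $I(t_1)\le Q$ whenever $\varphi(\sigma(t_1))=0$, where*
$$
Q=c_0u(0)^2+\int_0^\infty e^{2\lambda t}\big\{m[\vartheta+(2\varepsilon+2\tau+\tau')\kappa_0]\,|g|+(\varepsilon+\tau+\tau')g^2\big\}dt. \tag{6}
$$
*Here*
$$
\tau'=\tau|\alpha_1^{-1}+\alpha_2^{-1}|\max|\varphi'|,\qquad g=f+\kappa*\xi_0,\qquad \xi_0(t)=(1+t)u(0)\mathbf 1_{[-1,0)}(t),
$$
*and $c_0\ge0$ depends only on $\kappa_0,\alpha_1,\alpha_2$ and the parameters. In particular $Q\le C(1+M)^2$, with $C$ independent of the solution.*

*Proof.* Let $\xi=\xi_0+u\mathbf 1_{[0,t_1]}$ and $y=-\kappa*\xi$. The function $\xi$ is Lipschitz with compact support, and $|y|\le m\kappa_0$. Consider the form
$$
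F(y,\xi,\zeta)=\vartheta y\xi+\varepsilon y^2+\delta\xi^2+\tau(\alpha_1^{-1}\zeta-y)(\alpha_2^{-1}\zeta-y).
$$
If $\hat\xi$ is the two-sided Laplace transform of $\xi$, Plancherel's theorem gives
$$
\int_{\mathbb R}e^{2\lambda t}F(y,\xi,\dot\xi)\,dt=-\frac1{2\pi}\int_{\mathbb R}\Pi(i\omega-\lambda)|\hat\xi(i\omega-\lambda)|^2d\omega\le0 .
$$
The integrand on the left vanishes for $t<-1$ and is nonnegative for $t>t_1$. On $[-1,0]$ we have $|\xi|,|\dot\xi|\le|u(0)|$ and $|y|\le\kappa_0|u(0)|$. Hence the integral over $[0,t_1]$ is at most $c_0u(0)^2$.

On $[0,t_1]$ we have $\dot\sigma=y+g$, and the integrand of $I$ is $e^{2\lambda t}F(\dot\sigma,u,\dot u)$. Moreover,
$$
F(y+g,u,\dot u)-F(y,u,\dot u)=g\big[\vartheta u+2(\varepsilon+\tau)y-\tau(\alpha_1^{-1}+\alpha_2^{-1})\dot u\big]+(\varepsilon+\tau)g^2 .
$$
The bound $|\dot u|\le\max|\varphi'|\,(m\kappa_0+|g|)$ now yields $I(t_1)\le Q$. The last assertion follows from $|g(t)|\le(M+\mathrm{const})e^{-rt}$ and $2\lambda<r$. ∎

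**Theorem 1.** *Let $0\le\nu<1$, and let $U$ be a continuous, piecewise $C^1$, $\Delta$-periodic function that has a common zero with $\varphi$. Assume that:*

1. *inequality (4) holds;*
2. *the function $\delta\varphi^2+2\lambda U$ is nonnegative and not identically zero, and its square root $E$ satisfies $|U'+\vartheta\varphi|\le2\nu PE$.*

*Put*
$$
L=2\int_0^\Delta PE,\qquad c=\frac{2\lambda}{\max E^2},\qquad \Lambda(q)=\int_0^{\max(q,0)}\frac{dw}{\sqrt{1+cw}-\nu}.
$$
*If a positive integer $k$ satisfies*
$$
kL>\Lambda\big(Q-U(\sigma(0))\big) \tag{7}
$$
*with $Q$ from Lemma 1, then $|\sigma(t)-\sigma(0)|<(k+1)\Delta$ for all $t\ge0$. If, in addition, $\sigma(0)$ is a common zero of $U$ and $\varphi$, then $|\sigma(t)-\sigma(0)|<k\Delta$.*

*Proof.* Let $q(t)=I(t)+e^{2\lambda t}U(\sigma(t))-U(\sigma(0))$. By condition 2, almost everywhere
$$
\dot q=e^{2\lambda t}\{P^2\dot\sigma^2+(U'+\vartheta\varphi)\dot\sigma+E^2\}\ge0 .
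$$
Fix $t_1$ and put $W(t)=e^{-2\lambda t}(q(t_1)-q(t))$. Then $W\ge0$ on $[0,t_1]$, $W(0)=q(t_1)$ and $W(t_1)=0$. Also
$$
\begin{aligned}
-\dot W&\ge P^2\dot\sigma^2+(E^2+2\lambda W)-2\nu PE|\dot\sigma|\\
&\ge2P|\dot\sigma|\big(\sqrt{E^2+2\lambda W}-\nu E\big)\ \ge\ 2PE|\dot\sigma|\big(\sqrt{1+cW}-\nu\big).
\end{aligned}
$$
Dividing by the last factor and integrating, we obtain
$$
2\int_0^{t_1}P(\sigma)E(\sigma)|\dot\sigma|\,dt\le\Lambda(q(t_1))\qquad\text{for every }t_1\ge0. \tag{8}
$$
If either assertion fails, there is a time $t_1$ such that $\sigma(t_1)$ is a common zero of $U$ and $\varphi$ and $|\sigma(t_1)-\sigma(0)|\ge k\Delta$. The left side of (8) is then at least $kL$, while $q(t_1)\le Q-U(\sigma(0))$. This contradicts (7). ∎

For $q\ge0$ one always has $\Lambda(q)\le q/(1-\nu)$. If $\lambda>0$, then with $z=\sqrt{1+cq}$,
$$
\Lambda(q)=\frac2c\Big[z-1+\nu\ln\frac{z-\nu}{1-\nu}\Big]\le\frac{2}{1-\nu}\sqrt{\frac qc}. \tag{9}
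$$

To recover (5), suppose $\eta>0$ and take
$$
\lambda=0,\qquad \nu=1-\eta/L,\qquad U'=-\vartheta\varphi+2\nu\,\operatorname{sign}(\bar\varphi)\sqrt\delta\,P|\varphi| .
$$
If $|\sigma(t_1)-\sigma(0)|=k\Delta$, inequality (8) gives $k\eta\le I(t_1)$, which is the criterion of [9].

The next theorem shows that the assumptions of [9] always allow a positive $\lambda$. The shift costs $O(\lambda)$ in the frequency inequality, but gains a multiple of $\lambda\ln(1/\lambda)$ in the algebraic one.

**Theorem 2.** *Let $\varphi$ have exactly two zeros per period, both simple, and let $\vartheta,\varepsilon,\delta,\tau>0$. Assume that:*

1. *inequality (4) holds with $\lambda=0$;*
2. *the number $\eta$ in (5) is nonnegative.*

*Then there are $\beta_0>0$, $\lambda\in(0,r/2)$, $\delta'\in(0,\delta)$, $\nu<1$ and $C$ with the following property. For every $|\beta|\le\beta_0$, equation (1) with nonlinearity $\varphi-\beta$ satisfies the conditions of Theorem 1 with $\delta'$ in place of $\delta$, and*
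$$
D(M)\le C(1+M)\qquad\text{for all }M\ge0 .
$$

*Proof.* In the strip $-r/2\le\operatorname{Re}p\le0$ the function $K$ is bounded and analytic, so
$$
\Pi(p)=\tau|p|^2/|\alpha_1\alpha_2|+O(1+|p|). \tag{10}
$$
Thus $\Pi$ is positive outside a compact rectangle in the strip, and Lipschitz on that rectangle. Consequently there is $C_1>0$ such that, with $\delta'=\delta-C_1\lambda$ in place of $\delta$,
$$
\Pi(i\omega-\lambda)\ge\lambda\qquad(\omega\in\mathbb R,\ 0<\lambda<r/2). \tag{11}
$$

Subtracting a small $\beta$ from $\varphi$ leaves $\alpha_1,\alpha_2,P$ unchanged. It preserves the two simple zeros and replaces $\eta$ by $\eta_\beta=\eta+O(|\beta|)$. From now on we write $\varphi$ for $\varphi-\beta$. The constants below are uniform for small $\beta$ and $\lambda$.

By reflection we may assume $\bar\varphi\le0$. Let $x_0<x_1<x_2=x_0+\Delta$ be zeros such that $\varphi<0$ on $(x_0,x_1)$ and $\varphi>0$ on $(x_1,x_2)$. Since the zeros are simple,
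$$
\min\Big\{\int_{x_0}^x|\varphi|,\ \int_x^{x_1}|\varphi|\Big\}\le C_2\varphi^2(x),\qquad x_0\le x\le x_1. \tag{12}
$$
Set $C_3=C_2(\vartheta+2\sqrt\delta\max P)$ and $\delta''=\delta'-2C_3\lambda$, which is positive for small $\lambda$. Define
$$
V(x)=\begin{cases}0,&x_0\le x<x_1,\\ \vartheta\int_x^{x_2}\varphi,&x_1\le x\le x_2,\end{cases}
\qquad H=\sqrt{\delta''\varphi^2+2\lambda V}.
$$

On a fixed interval $x=x_1+y$, $0\le y\le y_0$, the function $V$ is bounded away from zero and $H\le\mathrm{const}\cdot(y+\sqrt\lambda)$. On this interval
$$
H-\sqrt{\delta''}|\varphi|\ge\frac{\lambda V}{H}\ge\frac{\mathrm{const}\cdot\lambda}{y+\sqrt\lambda}.
$$
Elsewhere the left side is nonnegative. Integrating, and using $P\ge\sqrt\varepsilon$ and $\sqrt{\delta''}=\sqrt\delta-O(\lambda)$, we get
$$
2\int_{x_0}^{x_2}PH-\vartheta\Delta|\bar\varphi|\ \ge\ \eta_\beta+c_4\lambda\ln\frac1\lambda-C_5\lambda,\qquad c_4>0 .
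$$
Fix $\lambda$ so small that $c_4\ln(1/\lambda)\ge C_5+2$. Then fix $\beta_0$ so small that $\eta_\beta\ge-\lambda$ for $|\beta|\le\beta_0$. The right side is now at least $\lambda$, so
$$
\nu_\beta:=\frac{\vartheta\Delta|\bar\varphi|}{2\int_{x_0}^{x_2}PH}\le\nu<1
$$
with $\nu$ independent of $\beta$.

Define $U$ by $U(x_0)=0$ and $U'=-\vartheta\varphi-2\nu_\beta PH$. The choice of $\nu_\beta$ gives $U(x_2)=0$, so $U$ extends periodically. Integrating back from $x_2$ shows that $U\ge V$ on $[x_1,x_2]$.

On $[x_0,x_1]$ we have $|U'|\le(\vartheta+2\sqrt\delta\max P)|\varphi|$, and $U\ge0$ at both ends. By (12), $U\ge-C_3\varphi^2$ there. Hence $E^2=\delta'\varphi^2+2\lambda U\ge H^2$ on the whole period, and
$$
|U'+\vartheta\varphi|=2\nu_\beta PH\le2\nu PE .
$$
Thus Theorem 1 applies. The quantities $L^{-1}$, $c^{-1}$ and $\max|U|$ are bounded uniformly in $\beta$. The estimate of $D(M)$ follows from (9) and Lemma 1. ∎

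Theorem 2 goes strictly beyond the boundary of (5). Indeed, suppose $\eta=0$. Then $\bar\varphi\ne0$, say $\bar\varphi<0$. The inequality $\Pi(0)\ge0$ gives $\vartheta\ge2\sqrt{\delta(\varepsilon+\tau)}$, and $\int_0^\Delta\varphi'=0$ gives $\int_0^\Delta P^2\le(\varepsilon+\tau)\Delta$. Therefore
$$
\frac{d\eta_\beta}{d\beta}\Big|_{\beta=0}=-2\sqrt\delta\int_0^\Delta P\operatorname{sign}\varphi-\vartheta\Delta<0 .
$$
For these parameters, the bound (5) blows up as $\beta\uparrow0$ and is unavailable for small $\beta\ge0$. The bound of Theorem 2 is uniform across $\beta=0$.

### B. The sharp law

Let $\psi=\varphi-\bar\varphi$, let $\Psi$ be a periodic primitive of $\psi$, and let $\|\cdot\|$ be the maximum norm. Fix any $A>0$ with $A\ge|K(0)|\max\{\|\psi\|,|\bar\varphi|\}$, and put
$$
B=2\|\Psi\|+\frac{m\kappa_0\|\psi\|}{r},\qquad C_0=\frac{|K(0)|B}{A}+m(|\rho|h+\kappa_1),\qquad M_*=A+\frac{mG}r .
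$$
With $\chi(s)=\kappa((s,\infty))$, define along a solution
$$
Z(t)=\int_0^t\psi(\sigma)\,ds,\qquad S(t)=\rho\int_0^{\min(t,h)}\varphi(\sigma(s-h))\,ds+\int_0^t\chi(t-s)u(s)\,ds .
$$
Note that $|S|\le m(|\rho|h+\kappa_1)$.

**Lemma 2.** *Let $M>0$ and $a(t)=Me^{-rt}$. Every solution of (1), (2) satisfies*
$$
Z(t)=\int_0^t\frac{a-\alpha}{a}\,\psi(\sigma)\,ds+R(t),\qquad |R(t)|\le\frac{B}{a(t)}, \tag{13}
$$
$$
\sigma(t)-\sigma(0)=\int_0^t\alpha\,ds-K(0)\int_0^tu\,ds+S(t), \tag{14}
$$
*and*
$$
\sigma(t)-\sigma(0)=\int_0^t(a+\Omega)\,ds-\int_0^t(a-\alpha)\Big(1+\frac{K(0)\psi(\sigma)}{a}\Big)ds-K(0)R(t)+S(t). \tag{15}
$$

*Proof.* Multiply the identity $a=(a-\alpha)+\dot\sigma-(\dot\sigma-\alpha)$ by $\psi(\sigma)/a$ and integrate. This gives (13) with
$$
R(t)=\Big[\frac{\Psi(\sigma)}a\Big]_0^t-\int_0^t\Psi(\sigma)\,d\Big(\frac1a\Big)-\int_0^t\frac{\psi(\sigma)(\dot\sigma-\alpha)}a\,ds .
$$
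Since $1/a$ increases, the first two terms together are at most $2\|\Psi\|/a(t)$ in modulus. By (3), the third is at most $m\kappa_0\|\psi\|/(ra(t))$.

Identity (14) follows by integrating (3) and using $\kappa([0,s])=K(0)-\chi(s)$. Substituting $\int_0^tu=\bar\varphi t+Z(t)$ and (13) into (14) gives (15). ∎

A forcing term below its envelope could keep the phase in places where the feedback pushes it forward. Identity (15) shows that, while $a\ge A$, this gains at most a bounded amount.

**Theorem 3.** *Assume that $D(M_*)<\infty$. This holds, in particular, under the conditions of Theorem 1 or Theorem 2. Then for all $M\ge A$*
$$
-C_0\ \le\ D_\pm(M)-\frac{M-A}r\mp\frac\Omega r\ln\frac MA\ \le\ C_0+D_\pm(M_*). \tag{16}
$$
*Moreover, every solution satisfies*
$$
\sup_{t\ge0}\Big|\sigma(t)-\sigma(0)-\int_0^t\alpha\,ds\Big|\le\frac{m|K(0)|}r\ln\frac MA+C_0+\frac Ar+D(M_*). \tag{17}
$$

*Proof.* Let $t_A=r^{-1}\ln(M/A)$, so that $a\ge A$ on $[0,t_A]$. On this interval
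$$
a+\Omega\ge0,\qquad 0\le1+K(0)\psi/a\le2,\qquad |K(0)R|+|S|\le C_0 .
$$
Since $a-\alpha\ge0$, identity (15) gives for $t\le t_A$
$$
-C_0-2\int_0^t(a-\alpha)\,ds\ \le\ \sigma(t)-\sigma(0)-\int_0^t(a+\Omega)\,ds\ \le\ C_0. \tag{18}
$$
The integral of $a+\Omega$ is nondecreasing on $[0,t_A]$. At $t_A$ it equals $(M-A)/r+(\Omega/r)\ln(M/A)$. The choice $\alpha=a$ therefore proves the lower bound for $D_+$.

The function $\sigma(t_A+\cdot)$ solves (1) with the forcing term
$$
\alpha(t_A+t)-\int_0^{t_A}\gamma(t+t_A-s)u(s)\,ds,
$$
whose modulus is at most $M_*e^{-rt}$. So after $t_A$ the phase rises by at most $D_+(M_*)$. Together with (18), this proves the upper bound for $D_+$. Reflection gives the bounds for $D_-$.

For $t\le t_A$, estimate (17) follows from (14). After $t_A$, the phase changes by at most $D(M_*)$ and the integral of $\alpha$ by at most $A/r$. ∎

In particular,
$$
N(M)=\frac{M+|\Omega|\ln M}{r\Delta}+O(1)\qquad(M\to\infty).
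$$
The assumption $D(M_*)<\infty$ is also necessary for this formula, since $D$ is nondecreasing. When Theorem 1 applies, it makes the upper bound in (16) explicit.

The coefficient of the logarithm in (17) is also optimal. A constant $\sigma\equiv x$ with $|\varphi(x)|=m$ solves (1) with $|\alpha|\le m\kappa_0$. This is admissible as long as $Me^{-rt}\ge m\kappa_0$, and (14) gives $|\int_0^t\alpha|=m|K(0)|t+O(1)$.

The additional assumption in the next theorem holds whenever $\gamma$ satisfies (2) and consists of finitely many exponential-polynomial pieces. This includes rational filters with delays.

**Theorem 4.** *Assume that:*

1. *$D(M_*)<\infty$;*
2. *the total variation of $\gamma$ on $[t,\infty)$ is at most $G_1e^{-rt}$ for all $t\ge0$.*

*Then there are constants $C_\pm$ such that*
$$
D_\pm(M)=\frac Mr\pm\frac\Omega r\ln M+C_\pm+O(M^{-1/2})\qquad(M\to\infty). \tag{19}
$$

*Proof.* By reflection it suffices to treat $D_+$. Let $X(M)=D_+(M)-(M+\Omega\ln M)/r$. We shall prove that, for large $M$,
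$$
X(M')\ge X(M)-O(M^{-1/2})\qquad\text{uniformly for }M/2\le M'\le2M. \tag{20}
$$
Exchanging $M$ and $M'$ then bounds $|X(M')-X(M)|$, and summation over dyadic intervals gives (19). To prove (20), we attach the late part of a nearly extremal solution for $M$ to the early part of a solution for $M'$. Write $n=\sqrt M$.

*Step 1: a nearly extremal solution.* Choose a solution $\sigma$ of amplitude $M$ and a time $t_1$ with
$$
\sigma(t_1)-\sigma(0)\ge D_+(M)-1/n .
$$
Define $t_0$ by $a(t_0)=n$, so that $e^{-rt_0}=1/n$. For large $M$ we have $h<t_0<t_A$. Since $\int_{t_0}^{t_A}(a+\Omega)\to\infty$, inequality (18) and the lower bound in (16) force $t_1>t_0$.

For large $M$, $1+K(0)\psi/a\ge1/2$ on $[0,t_0]$. Keeping this part of the second integral of (15) in the proof of the upper bound (16), we find
$$
\sigma(t_1)-\sigma(0)\le\int_0^{t_A}(a+\Omega)-\frac12\int_0^{t_0}(a-\alpha)+C_0+D_+(M_*).
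$$
Comparison with the lower bound in (16) shows that $\int_0^{t_0}(a-\alpha)=O(1)$. By (13),
$$
\max_{[0,t_0]}|Z|=O(1/n). \tag{21}
$$

Let $\phi$ be either $\gamma$ or $\chi$. Both $|\phi(t)|$ and the variation of $\phi$ on $[t,\infty)$ are $O(e^{-rt})$. Write $u=\bar\varphi+\dot Z$ and integrate by parts. Using (21) and $e^{-rt_0}=O(1/n)$, we obtain
$$
\int_0^{t_0}\phi(t+t_0-s)u(s)\,ds=\bar\varphi\int_t^\infty\phi+O(e^{-rt}/n),\qquad t\ge0. \tag{22}
$$
Finally, (15) gives, with $S_0=S(t_0)$,
$$
\sigma(t_0)-\sigma(0)\le\frac{M-n}r+\Omega t_0+S_0+O(1/n). \tag{23}
$$

*Step 2: a new initial part.* Let $n'\in[n,2n]$ be a number to be chosen later. All estimates below are uniform in $n'$. Define $t_0'$ by $M'e^{-rt_0'}=n'$. Then $e^{-rt_0'}\le4/n$, and $t_0'>h$ for large $M$.

Let $\hat\sigma$ solve (1) with forcing term $M'e^{-rt}$ and
$$
\hat\sigma(0)=\sigma(t_0)-\frac{M'-n'}r-\Omega t_0'-S_0. \tag{24}
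$$
As its initial function we take that of $\sigma$, modified continuously on an interval of length at most $1/n$ so as to end at the value (24).

By (13), estimates (21) and (22) also hold for $\hat\sigma$, with $t_0'$ in place of $t_0$. Applying (22) with $\phi=\chi$ and $t=0$ to both solutions gives $\hat S(t_0')=S_0+O(1/n)$. Hence, by (15) and (24),
$$
\hat\sigma(t_0')-\sigma(t_0)=O(1/n).
$$

*Step 3: gluing.* Put
$$
j(t)=\rho\big[\varphi(\hat\sigma(t_0'+t-h))-\varphi(\sigma(t_0+t-h))\big]\quad(0\le t<h),\qquad j(t)=0\quad(t\ge h).
$$
By (21) for the two solutions, $\int_0^tj=O(1/n)$. Define
$$
z(t)=\hat\sigma(t_0')-\sigma(t_0)+\int_0^tj\qquad(0\le t\le h).
$$
Continue $z$ linearly to zero on $[h,h+1]$, and by zero afterwards. For $t\ge0$ let
$$
\zeta(t)=\varphi(\sigma(t_0+t)+z(t))-\varphi(\sigma(t_0+t)),
$$
and let $\zeta(t)=0$ for $t<0$. The functions $z$, $\dot z-j$ and $\zeta$ are $O(1/n)$ and are supported in $[0,h+1]$.

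Define $\tilde\sigma=\hat\sigma$ on $[-h,t_0']$ and $\tilde\sigma(t_0'+t)=\sigma(t_0+t)+z(t)$ for $t\ge0$. This function is continuous, and locally Lipschitz on $[0,\infty)$. It therefore solves (1) with some forcing term $\tilde\alpha$, which equals $M'e^{-rt}$ before $t_0'$. Subtracting the equations for $\tilde\sigma$ and $\sigma$ gives, for almost all $t>0$,
$$
\begin{aligned}
\tilde\alpha(t_0'+t)-\alpha(t_0+t)={}&\dot z(t)-j(t)+(\kappa*\zeta)(t)\\
&+\int_0^{t_0'}\gamma(t+t_0'-s)\varphi(\hat\sigma(s))\,ds-\int_0^{t_0}\gamma(t+t_0-s)u(s)\,ds .
\end{aligned}
$$
By (2) and (22), the right side is at most $C_6e^{-rt}/n$ in modulus, with $C_6$ independent of $n'$. Choose $n'=n+C_6/n$, which lies in $[n,2n]$ for large $M$. Then $|\tilde\alpha(t_0'+t)|\le n'e^{-rt}$, so $\tilde\alpha$ is admissible for the amplitude $M'$.

Evaluating $\tilde\sigma$ at $t_0'+t_1-t_0$ and using (23) and (24), we get
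$$
\begin{aligned}
D_+(M')&\ge\sigma(t_1)-\hat\sigma(0)-O(1/n)\\
&\ge D_+(M)+\frac{M'-M}r+\Omega(t_0'-t_0)-O(1/n).
\end{aligned}
$$
Since $t_0'-t_0=r^{-1}\ln(M'/M)+O(n^{-2})$, this is (20). ∎

Under the conditions of Theorem 4 there is thus a constant $C_*$ such that
$$
N(M)=\Big\lfloor\frac{M+|\Omega|\ln M}{r\Delta}+C_*\Big\rfloor
$$
for all $M$ outside a set of density zero. Indeed, an exception requires the argument to lie within $O(M^{-1/2})$ of an integer.

## IV. Example

We take the test case of [9], a delayed PLL with a proportional-integral filter:
$$
\ddot\sigma(t)+\frac1T\dot\sigma(t)+\varphi(\sigma(t-h))+s_0T\frac{d}{dt}\varphi(\sigma(t-h))=0,\qquad \varphi(x)=\sin x-\beta. \tag{25}
$$
Throughout this section $0<s_0<1$, $0<\beta\le1$ and $0<h\le T\le0.2$.

The function $y(t)=\dot\sigma(t)+s_0T\varphi(\sigma(t-h))$ satisfies
$$
\dot y=-y/T-(1-s_0)\varphi(\sigma(t-h)). \tag{26}
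$$
Put $b=y(0)$. Solving (26) brings (25) to the form (1), with $r=1/T$, $\rho=-s_0T$ and
$$
\gamma(t)=(1-s_0)e^{-(t-h)/T}\mathbf 1_{\{t\ge h\}},\qquad K(p)=T\Big(s_0+\frac{1-s_0}{1+Tp}\Big)e^{-hp},
$$
$$
\alpha(t)=e^{-t/T}\Big(b-(1-s_0)\int_0^{\min(t,h)}e^{s/T}\varphi(\sigma(s-h))\,ds\Big).
$$
Here $\kappa\ge0$, $\kappa_0=K(0)=T$, $m\le2$ and $\alpha_2=-\alpha_1=1$. Also
$$
|\alpha(t)-be^{-t/T}|\le3.5\,Te^{-t/T},\qquad |f(t)|\le(|b|+2eT)e^{-t/T}. \tag{27}
$$

**Small initial data.** *If $\varphi(\sigma(0))=0$ and $|b|\le1$, no cycle is slipped.*

To prove this, apply Theorem 1 with
$$
\vartheta=1,\quad\lambda=\frac{0.2}T,\quad\tau=6T^3,\quad\varepsilon=\frac1{2T}-\tau,\quad\delta=\frac T2,\quad U=\frac{\varphi^2}2 .
$$
Then $\Pi(p)=6T^3|p|^2-|K(p)-K(0)|^2/(2T)$. Since $\kappa\ge0$, on the line $\operatorname{Re}p=-\lambda$ we have
$$
|K(p)-K(0)|\le|p|\,|K'(-\lambda)|\le(1.25+1.25^2)e^{0.2}\,T^2|p|\le\sqrt{12}\,T^2|p| .
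$$
This proves (4).

Next, $E=\sqrt{\delta+\lambda}\,|\varphi|$ and
$$
\varepsilon(\delta+\lambda)=(1-12T^4)(0.25+0.1/T^2)>1.6^2,
$$
so $PE\ge1.6|\varphi|$. As $|U'+\varphi|\le2|\varphi|$, we may take $\nu=5/8$. Since $\int_0^{2\pi}|\varphi|\ge4$, we get $L(1-\nu)\ge4.8$.

By (27), $|f|\le2.1e^{-t/T}$. Hence (6) gives
$$
Q\le\int_0^\infty e^{0.4t/T}\Big(4|f|+\frac{f^2}{2T}\Big)dt\le\frac{4\cdot2.1\,T}{0.6}+\frac{2.1^2}{3.2}<4.2 .
$$
Thus (7) holds with $k=1$, as claimed.

For $T=h=0.1$, $s_0=0.4$, $b=T\beta$ and $\varphi(\sigma(0))=0$, the bounds on the number of slipped cycles compare as follows.

| $\beta$ | 0.9 | 0.92 | 0.95 | 1 |
|---|---|---|---|---|
| bound in [9] | 1 | 2 | 5 | none |
| Theorem 1 | 0 | 0 | 0 | 0 |

**Large initial data.** *For every $b\ge0$ and every initial function,*
$$
-3\le\sup_{t\ge0}(\sigma(t)-\sigma(0))-Tb-\beta T^2\ln\Big(\frac bT+3.5\Big)\le15. \tag{28}
$$

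Take $A=T$, $\Psi=-\cos$ and $M=b+3.5T$. Then $\Omega=\beta T$ and $C_0\le2+6T^2\le2.24$. By (27), $2\int_0^\infty(a-\alpha)\le14T^2\le0.56$. Moreover,
$$
\int_0^{t_A}(a+\Omega)=Tb+2.5T^2+\beta T^2\ln(b/T+3.5).
$$
These values control the motion up to $t_A$ through (18).

For $t\ge t_A$, equation (26) gives $|y|\le3T<1$. After $t_A$ the phase moves by at most $2\pi$ before meeting a zero of $\varphi$. If it meets one, it then moves by less than $2\pi$, by the result for small data. Since $2.24+0.56<3$ and $0.1+2.24+4\pi<15$, this proves (28). The same estimates give $\sigma(t)-\sigma(0)>-16$ for all $t$.

For example, with $T=h=0.1$, $s_0=0.4$ and $b=1000$, the loop slips between 15 and 18 cycles. With the parameters used in [9] ($\vartheta=1$, $\varepsilon\approx5$), one has $I(1)>2\cdot10^5$ and $\eta\le4$, so (5) requires $k>5\cdot10^4$.

## V. Extension: the sharp law under singular perturbations

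As in [9], [10], consider the equation with a small parameter $\mu>0$:
$$
\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-s)\varphi(\sigma(s))\,ds. \tag{29}
$$
Fix $v>0$. Define $D^\mu_\pm(M)$ as before, over the solutions of (29), (2) with $|\dot\sigma(0)|\le v$.

**Theorem 5.** *Under the assumptions of Theorem 2 there are $\mu_0>0$ and $C$ such that*
$$
\Big|D^\mu_\pm(M)-\frac Mr\mp\frac\Omega r\ln M\Big|\le C\qquad\text{for all }M\ge1,\ 0<\mu\le\mu_0 .
$$

*Proof.* Let $\mu\le1/(2r)$ and $e_\mu(t)=\mu^{-1}e^{-t/\mu}$ for $t\ge0$. Equation (29) takes the form (1) with no delayed term and with
$$
\alpha_\mu=\dot\sigma(0)e^{-t/\mu}+e_\mu*f,\qquad\gamma_\mu=e_\mu*\kappa,\qquad K_\mu(p)=\frac{K(p)}{1+\mu p}.
$$
We have $K_\mu(0)=K(0)$ and $\int_t^\infty|\gamma_\mu|\le\mathrm{const}\cdot e^{-rt}$, uniformly in $\mu$. Such a tail bound suffices to control the constants in Lemmas 1 and 2 and the amplitude after the restart at $t_A$. Hence all of these are uniform in $\mu$.

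Take $\lambda,\delta',U,\nu$ from Theorem 2. On the line $\operatorname{Re}p=-\lambda$ the functions $K_\mu$ are uniformly bounded and converge to $K$ locally uniformly. By (10) and (11), $K_\mu$ satisfies (4) for all small $\mu$. Condition 2 of Theorem 1 does not involve $K$. The motion after the restart is therefore bounded uniformly in $\mu$.

It remains to treat the interval before the restart. Enlarge $A$ so that $A\ge2|\Omega|$. Choose $C_7\ge A$, independent of $\mu$ and $M$, with $|\alpha_\mu-e_\mu*\alpha|\le C_7e^{-rt}$. Put
$$
a(t)=\Big(\frac M{1-\mu r}+C_7\Big)e^{-rt},\qquad w(t)=\frac M{1-\mu r}\,e^{-t/\mu},
$$
and define $t_A$ by $a(t_A)=A$. Direct integration gives $|\alpha_\mu|\le a-w$. For $\alpha=Me^{-rt}$ it also gives $a-\alpha_\mu\le w+2C_7e^{-rt}$.

Since $w/a\le e^{-rt}$, identity (15) yields
$$
\sigma(t)-\sigma(0)\le\int_0^t(a-w+\Omega)\,ds+O(1),\qquad t\le t_A,
$$
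with equality up to $O(1)$ when $\alpha=Me^{-rt}$. The integrand is at least $-|\Omega|$, and it is nonnegative for $r^{-1}\ln2\le s\le t_A$. Up to $O(1)$, the integral is therefore largest at $t_A$. There it equals
$$
\frac{M}{r(1-\mu r)}-\frac{\mu M}{1-\mu r}+\frac\Omega r\ln M+O(1)=\frac Mr+\frac\Omega r\ln M+O(1).
$$
This proves the claim for $D^\mu_+$. Reflection gives it for $D^\mu_-$. ∎

## VI. Conclusion

For equation (1), (2), a finite worst-case deviation at the single amplitude $M_*$ implies that the largest number of slipped cycles is $(M+|\Omega|\ln M)/(r\Delta)+O(1)$. The frequency-algebraic conditions of [9] guarantee this even with zero margin. Under those conditions the law is also uniform for small singular perturbations with bounded initial frequency. For kernels whose variation decays like $e^{-rt}$, the remainder in the phase deviation has a limit, which we have not computed in closed form. For a particular system and a fixed small $M$, we do not claim that Theorem 1 always improves on the estimates of [2], [6], [11].
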